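# A Short Proof of the Regret Bounds for Adversarial MDPs with Off-Policy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit online learning in *adversarial* Markov decision processes with known transitions, when the learner only sees the trajectories of a fixed *colleague*. For this problem, Anonymous (2023) introduced two *pessimistic* algorithms, P-REPS and P-REPS+, and stated high-probability regret bounds for them. We analyze both with one three-step argument, whose main step is Markov's inequality for the product of the normalizing constants of the updates. When the colleague's policy is unknown, we obtain the original theorem exactly as stated. When it is known, we obtain the original rate, as well as the original explicit inequality for all learning rates $\eta\ge\sqrt{\ln(1/\delta)/(2T)}$. A two-action example shows that this inequality is false without a restriction of that order.

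## 1 Introduction

Reinforcement learning in *adversarial* Markov decision processes (MDPs) models sequential decisions whose rewards may change arbitrarily over time (Even-Dar et al., 2009; Zimin and Neu, 2013). Under *off-policy* feedback, all observations come from another agent, the colleague. The learner cannot explore, so it can only hope to compete with policies that the colleague covers well.

Gabbianelli et al. (2023) showed that *pessimistic* reward estimators achieve this goal in bandits, in expectation. The work *Online Adversarial MDPs with Off-Policy Feedback and Known Transitions* (Anonymous, 2023), henceforth the *source paper*, addresses MDPs and high-probability bounds. Its main results, Theorems 4.1 and 5.1, bound the regret over $T$ episodes by $\tilde{\mathcal O}(\mathcal D\sqrt T)$ for a known and an unknown colleague's policy, respectively. Here, $\mathcal D$ measures the dissimilarity between the comparator and the colleague.

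The two theorems have separate proofs. Each imports a mirror-descent lemma from Jin et al. (2019), expands a divergence layer by layer, and compares biased and unbiased estimators through several martingales. Each also replaces the true losses with importance-weighted ones at a cost of $L\sqrt{2T\ln(1/\delta)}$, where $L$ is the horizon, by appeal to the Azuma–Hoeffding inequality. This step is not valid: its increments scale with the ratio between the learner's and the colleague's occupancy measures, which is not bounded in terms of $L$.

**Original contributions.** We give one short proof for both algorithms, based on two observations. First, the layers can share a *single* normalizing constant without changing the algorithm. Second, the product of these constants can be bounded directly by Markov's inequality. The imported lemma, the layerwise expansion and the invalid step all disappear, and we never take the expectation of an estimator with a random denominator. Precisely, we obtain the following.

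- Theorem 5.1 of the source paper holds as stated, for every learning rate and confidence level. We derive it from a sharper bound.
- The $\mathcal O(\mathcal D\sqrt T)$ rate of its Theorem 4.1 holds. So does the explicit inequality, when $\eta\ge\sqrt{\ln(1/\delta)/(2T)}$.
- That inequality was claimed for every $\eta$, and in this generality it is false. We give a counterexample, and a corrected inequality valid for every $\eta$.

Our upper bounds hold against adaptive adversaries and for all comparators simultaneously. The argument builds on Neu (2015) and Gabbianelli et al. (2023), as detailed in Appendix A.

**Paper structure.** Section 2 sets the notation. Section 3 states the lemma behind all our bounds. Sections 4 and 5 apply it to known and unknown policies, keeping the theorem numbers of the source paper, and Section 6 concludes. The main proof is in Appendix B. Appendices C and D contain the two applications and the counterexample.

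## 2 Problem Formulation

### 2.1 Adversarial Markov Decision Processes

The finite state space $X$ consists of layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$. A known transition function $P$ leads from each layer to the next. The finite action space satisfies $|A|\ge2$, since otherwise there is no regret. We write $z=(x,a)$ for a state-action pair with $x\ne x_L$. There are at most $N:=|X||A|$ such pairs, and $N\ge4$.

In episode $t\in[T]$, the adversary selects rewards $r_t(z)\in[0,1]$, possibly depending on the past, and the learner selects a policy $\pi_t$. The colleague then draws a fresh trajectory from its fixed policy $\pi_C$. The learner sees this trajectory and the rewards along it.

We let $I_t(z)$ be the indicator that the trajectory contains $z$. We write $\mathbb E_t$ for the expectation given everything that precedes the trajectory, including $r_t$ and $\pi_t$.

### 2.2 Occupancy Measures

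The occupancy measure $q^{P,\pi}(z)$ is the probability that policy $\pi$ visits $z$. These vectors form a convex polytope $\Delta(P)$, and each $q\in\Delta(P)$ is the occupancy measure of the policy $\pi^q(a|x)\propto q(x,a)$, defined arbitrarily at states of zero mass (Zimin and Neu, 2013). Every $q\in\Delta(P)$ has mass one on each of the layers $0,\dots,L-1$, hence total mass $L$. We set $\mu:=q^{P,\pi_C}$, so that $\mathbb E_t[I_t]=\mu$.

### 2.3 Cumulative Regret

For a comparator $\pi^*$ with occupancy measure $q^*\in\Delta(P)$, the regret and the dissimilarity are

$$R_T:=\sum_{t=1}^T\langle q^*-q^{P,\pi_t},r_t\rangle,\qquad \mathcal D=\mathcal D(\pi^*,\pi_C):=\sum_{z:\,q^*(z)>0}\frac{q^*(z)}{\mu(z)}.$$

This is the regret of the source paper for the losses $\ell_t=1-r_t$. Notice that $R_T\le LT$ and $\mathcal D\ge L$. All our bounds are trivial if $\mathcal D=\infty$.

## 3 Pessimistic Algorithm with Generic Denominators

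P-REPS and P-REPS+ differ only in the denominator of their reward estimator. In this section, we leave it unspecified.

### 3.1 Algorithm

Let $D(q\|p):=\sum_z\big(q(z)\ln\frac{q(z)}{p(z)}-q(z)+p(z)\big)$. Operations on vectors are entrywise.

**Algorithm 1** (common form of P-REPS and P-REPS+). Fix $\eta>0$ and set $q_1(x,a)=1/(|X_k||A|)$ for $x\in X_k$. For $t\in[T]$:

1. Play $\pi_t=\pi^{q_t}$ and observe the colleague's trajectory.
2. Compute denominators $d_t(z)>0$ from the observations so far, and set $\widehat r_t=r_tI_t/d_t$.
3. Obtain $\widetilde q_{t+1}$ by rescaling $q_te^{\eta\widehat r_t}$ to have mass one on each layer.
4. Set $q_{t+1}=\arg\min_{q\in\Delta(P)}D(q\|\widetilde q_{t+1})$.

The source paper uses the exponent $-\eta(1-\widehat r_t)$, which gives the same $\widetilde q_{t+1}$. The vector $q_1$ need not lie in $\Delta(P)$, so $q^{P,\pi_t}=q_t$ is guaranteed only for $t\ge2$.

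### 3.2 Regret Upper Bound

**Lemma 3.1.** *Fix $\delta\in(0,1)$ and constants $\lambda\ge\eta$ and $\kappa,b_1,\dots,b_T\ge0$. Let $\mathcal E$ be the event that*

$$(1-\kappa)\mu(z)+\frac\lambda2\;\le\; d_t(z)\;\le\;\mu(z)+b_t\qquad\text{for all }t,z. \tag{1}$$

*With probability at least $\mathbb P(\mathcal E)-2\delta$, Algorithm 1 satisfies, for all $q^*\in\Delta(P)$,*

$$R_T\le\frac{L\ln N}{\eta}+\frac{L\ln(1/\delta)}{\lambda}+\kappa LT+\mathcal D\left(1+\sum_{t=1}^Tb_t+\sqrt{\frac T2\ln\frac N\delta}\right).$$

The lower bound in (1) keeps the learner from overrating rarely visited pairs. The upper bound keeps it from underrating the comparator. On a first reading, one may take $\lambda=\eta$ and $\kappa=0$, which suffices for both $\sqrt T$ rates. Other values serve only to obtain the explicit inequality of Theorem 5.1 for small learning rates.

## 4 Pessimistic Algorithm with Known Policy

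### 4.1 Algorithm

P-REPS is Algorithm 1 with $d_t=\mu+\gamma$ and $\gamma=\eta/2$.

### 4.2 Regret Upper Bound

**Theorem 4.1.** *Let $\eta>0$ and $\delta\in(0,1/2)$. With probability at least $1-2\delta$, P-REPS satisfies, for all $q^*\in\Delta(P)$,*

$$R_T\le\frac{L\ln N}{\eta}+\mathcal D\left(\sqrt{2T\ln\frac N\delta}+\gamma T\right)+\frac{L\ln(1/\delta)}{\eta}. \tag{2}$$

*In particular, $R_T\le\mathcal O(\mathcal D\sqrt T)$ for $\eta=\Theta(1/\sqrt T)$. If $\eta\ge\sqrt{\ln(1/\delta)/(2T)}$, then (2) implies*

$$R_T\le\frac{L\ln N}{\eta}+\mathcal D\left(\sqrt{2T\ln\frac N\delta}+\gamma T\right)+L\sqrt{2T\ln\frac1\delta}. \tag{3}$$

As in the source paper, $\mathcal O$ hides logarithms of $N$ and $1/\delta$. Inequality (3) is the one stated there, with no condition on $\eta$.

### 4.3 The Failure of Small Learning Rates

The next result shows that the condition cannot be dropped. It is not used in any upper bound.

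**Proposition 4.2.** *Let $m\ge40$, $n$ and $T$ be positive integers with $mn\le T\le mn^2/7500$. Set $\eta=1/(2n)$ and $\delta=e^{-3m}$. There are an instance with $L=1$ and $|A|=2$, a fixed reward sequence, and a comparator with $\mathcal D\le4/3$, such that P-REPS suffers*

$$R_T>\frac{\ln(1/\delta)}{36\,\eta}$$

*with probability larger than $2\delta$. This value exceeds the right-hand side of (3).*

Taking $T=4n^2$ and $30000\le m\le4n$ shows that (3) fails for $\eta=1/\sqrt T$, with a fixed (very small) $\delta$ and arbitrarily large $T$. Taking $n=7500$ and $T=mn$ gives $\eta=\frac1{300}\sqrt{\ln(1/\delta)/T}$. Hence, the threshold in Theorem 4.1 can be lowered by at most a constant factor.

## 5 Pessimistic Algorithm with Unknown Policy

### 5.1 Algorithm

P-REPS+ is Algorithm 1 with $d_t=\widehat\mu_t+\epsilon_t+\gamma$, where

$$\widehat\mu_t=\frac1t\sum_{s=1}^tI_s,\qquad\epsilon_t=\sqrt{\frac{\ln(NT/\delta)}{2t}},\qquad\gamma=\frac\eta2.$$

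Here, $d_t$ depends on the trajectory of episode $t$ itself. Lemma 3.1 allows this, since it uses $d_t$ only through (1).

### 5.2 Regret Upper Bound

**Theorem 5.1.** *Let $\eta>0$ and $\delta\in(0,1/3)$. With probability at least $1-3\delta$, P-REPS+ satisfies, for all $q^*\in\Delta(P)$,*

$$R_T\le\frac{L\ln N}{\eta}+2L\sqrt{2T\ln\frac2\delta}+\mathcal D\left(\frac52\sqrt{2T\ln\frac{NT}\delta}+\gamma T\right), \tag{4}$$

*and consequently*

$$R_T\le\frac{L\ln N}{\eta}+L\sqrt{2T\ln\frac1\delta}+\mathcal D\left(4\sqrt{2T\ln\frac1\delta}+\sqrt T\ln\frac{NT}\delta+\gamma T\right). \tag{5}$$

*In particular, $R_T\le\tilde{\mathcal O}(\mathcal D\sqrt T)$ for $\eta=\Theta(1/\sqrt T)$.*

Inequality (5) is exactly that of the source paper. Inequality (4) improves its factor $\ln(NT/\delta)$ to a square root. No condition on $\eta$ is needed, because $\epsilon_t$ already supplies enough pessimism on rarely visited pairs.

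## 6 Conclusions and Future Works

The guarantees of both algorithms follow from a telescoping sum, Markov's inequality, and concentration of variables in $[0,1]$. The proof uses the known transitions only to project onto $\Delta(P)$. It would be interesting to see whether it remains this short when that set must be estimated.

## References

Anonymous. Online adversarial MDPs with off-policy feedback and known transitions. Submission to the *16th European Workshop on Reinforcement Learning*, 2023.

F. Bacchiocchi, F. E. Stradi, M. Papini, A. M. Metelli, and N. Gatti. Online learning with off-policy feedback in adversarial MDPs. In *IJCAI*, pages 3697–3705, 2024.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

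E. Even-Dar, S. M. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736, 2009.

G. Gabbianelli, G. Neu, and M. Papini. Online learning with off-policy feedback. In *ALT*, PMLR 201:620–641, 2023. arXiv:2207.08956.

G. Gabbianelli, G. Neu, and M. Papini. Importance-weighted offline learning done right. In *ALT*, 2024. arXiv:2309.15771.

C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial MDPs with bandit feedback and unknown transition, 2019. arXiv:1912.01192.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *NeurIPS*, 2014.

M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*, 2015. arXiv:1506.03271.

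A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. In *NeurIPS*, 2013.

## A Related Work

**Online Learning in MDPs.** Mirror descent over occupancy measures is due to Zimin and Neu (2013). Jin et al. (2019) combine it with biased estimators to obtain high-probability bounds under on-policy feedback. Step ① below is the standard telescoping argument for this method, written with one normalizing constant for all layers.

**Implicit Exploration.** Adding a constant to the denominator of an importance-weighted estimator was proposed by Kocák et al. (2014). The logarithmic inequality in Step ②, and its use together with Markov's inequality, come from Lemma 1 of Neu (2015). Gabbianelli et al. (2024) use this technique in offline contextual bandits, and stress that the two tails of the estimator call for different tools. Steps ② and ③ follow the same principle.

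**Online Learning with Off-Policy Feedback.** The closest argument is the bandit analysis of Gabbianelli et al. (2023), which inserts Neu's inequality into the normalizing constants of exponential weights and then takes expectations. That work also introduces the plug-in denominators for unknown policies. We add the single normalization across layers, the application of Markov's inequality to the product of the normalizing constants, and the freedom to take $\lambda>\eta$.

The algorithms and inequalities (3) and (5) belong to the source paper. Bacchiocchi et al. (2024), which appears to be its conference version, also gives a lower bound. Our comments on statements and proofs concern the workshop text only, as we have not compared it with that version.

## B Pessimistic Algorithm with Generic Denominators

Besides the inequalities of Jensen and Markov, we use two textbook facts.

- *Pythagorean inequality* (Csiszár, 1975). Let $p\ge0$ have mass $L$, with $D(\cdot\|p)$ finite somewhere on $\Delta(P)$, and let $p^+$ minimize $D(\cdot\|p)$ over $\Delta(P)$. Then $D(q\|p^+)\le D(q\|p)$ for all $q\in\Delta(P)$.
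- *Azuma–Hoeffding inequality* (Cesa-Bianchi and Lugosi, 2006, Lemma A.7). If $Y_t\in[0,1]$ is determined by the end of episode $t$, then each of the two sums $\pm\sum_{t\le n}(Y_t-\mathbb E_t[Y_t])$ exceeds $s\ge0$ with probability at most $e^{-2s^2/n}$.

*Proof of Lemma 3.1.* Since $R_T\le LT$, we may assume $\rho:=1-\kappa>0$. Define the normalizing constant

$$W_t:=\frac1L\langle q_t,e^{\eta\widehat r_t}\rangle .$$

**Step ①: the update.** The vector $p_t:=q_te^{\eta\widehat r_t}/W_t$ has mass $L$, and it differs from $\widetilde q_{t+1}$ by one positive factor per layer. Thus, $D(\cdot\|p_t)$ and $D(\cdot\|\widetilde q_{t+1})$ differ by a constant on $\Delta(P)$, and $q_{t+1}$ minimizes both. By the Pythagorean inequality,

$$D(q^*\|q_{t+1})\le D(q^*\|p_t)=D(q^*\|q_t)-\eta\langle q^*,\widehat r_t\rangle+L\ln W_t .$$

Since $D(q^*\|q_1)\le L\ln N$, all these divergences are finite by induction. Summing over $t$ and using $D\ge0$ gives

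$$\sum_t\langle q^*,\widehat r_t\rangle\le\frac{L\ln N}\eta+\frac L\eta\sum_t\ln W_t. \tag{6}$$

**Step ②: the learner.** Let $y_t:=\lambda r_tI_t/(\rho\mu)$, with $y_t(z):=0$ if $\mu(z)=0$ (such pairs are almost surely never visited). Let $U_t:=1+\langle q_t,y_t\rangle/L$ and $v_t:=\lambda\langle q_t,r_t\rangle/(\rho L)$. Then $\mathbb E_t[U_t]\le1+v_t\le e^{v_t}$, so $\prod_tU_te^{-v_t}$ has expectation at most one. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_t\ln U_t\le\sum_tv_t+\ln(1/\delta).$$

On $\mathcal E$, the inequality $y/(1+y/2)\le\ln(1+y)$ for $y\ge0$ gives

$$\lambda\widehat r_t\le\frac{\lambda r_tI_t}{\rho\mu+\lambda/2}\le\frac{y_t}{1+y_t/2}\le\ln(1+y_t).$$

Since $q_t/L$ is a probability vector and $\lambda\ge\eta$, Jensen's inequality yields $W_t^{\lambda/\eta}\le\frac1L\langle q_t,e^{\lambda\widehat r_t}\rangle\le U_t$. On both events, therefore,

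$$\frac L\eta\sum_t\ln W_t\le\frac L\lambda\sum_t\ln U_t\le\frac1\rho\sum_t\langle q_t,r_t\rangle+\frac{L\ln(1/\delta)}\lambda. \tag{7}$$

**Step ③: the comparator.** Fix $z$ with $\mu(z)>0$ and omit it from the notation. The variables $Y_t:=\frac{\mu}{\mu+b_t}r_tI_t$ lie in $[0,1]$, and

$$\mathbb E_t[Y_t]=\frac{\mu^2r_t}{\mu+b_t}\ge\mu r_t-b_t.$$

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$, every such $z$ satisfies

$$\sum_t(\mu r_t-Y_t)\le B:=\sum_tb_t+\sqrt{\frac T2\ln\frac N\delta}.$$

On $\mathcal E$ we have $Y_t\le\mu\widehat r_t$. Multiplying by $q^*(z)/\mu(z)$ and summing over $z$, we get

$$\sum_t\langle q^*,r_t\rangle\le\sum_t\langle q^*,\widehat r_t\rangle+\mathcal DB. \tag{8}$$

**Conclusion.** None of the events above depends on $q^*$. Chaining (8), (6) and (7), with probability at least $\mathbb P(\mathcal E)-2\delta$, every $q^*$ satisfies

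$$\sum_t\langle q^*,r_t\rangle-\frac1\rho\sum_t\langle q_t,r_t\rangle\le C:=\frac{L\ln N}\eta+\frac{L\ln(1/\delta)}\lambda+\mathcal DB.$$

Multiplying by $\rho\le1$ and adding $\kappa\sum_t\langle q^*,r_t\rangle\le\kappa LT$ gives $\sum_t\langle q^*-q_t,r_t\rangle\le C+\kappa LT$. Finally, replacing $q_1$ with $q^{P,\pi_1}$ costs at most $L\le\mathcal D$. ∎

## C Pessimistic Algorithm with Known Policy

*Proof of Theorem 4.1.* Condition (1) always holds with $\lambda=\eta$, $\kappa=0$ and $b_t=\gamma$. Since $\ln(N/\delta)>\ln8>2$, we have $1+\sqrt{\frac T2\ln\frac N\delta}\le\sqrt{2T\ln\frac N\delta}$, so Lemma 3.1 gives (2). Under the stated condition on $\eta$, the last term of (2) is at most that of (3). ∎

*Proof of Proposition 4.2.* Take $X=\{x_0,x_1\}$ and $A=\{1,2\}$. The colleague plays action 2 with probability $\gamma=1/(4n)$. The two actions have rewards $1$ and $1/2$ in the first $mn$ episodes, and zero afterwards. The comparator plays action 1, so $\mathcal D=1/(1-\gamma)\le4/3$.

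The projection is the identity on this instance. Consider $S_t:=\ln(q_t(2)/q_t(1))$, which starts at zero. In each of the first $mn$ episodes, it decreases by $\eta=1/(2n)$ if the colleague plays 1, and it increases by $\eta/(4\gamma)=1/2$ otherwise.

Split these episodes into $m$ blocks of length $n$. Independently, each block contains a play of action 2 with probability $1-(1-\gamma)^n\ge1-e^{-1/4}>1/5$. Hence, all of them do with probability larger than $5^{-m}>2\delta$.

On this event, $S_t\ge0$ at the start of each block, and $S_t\ge-1/2$ within it. Thus, $q_t(2)\ge1/(1+\sqrt e)>1/3$ for all $t\le mn$. Writing $u:=\ln(1/\delta)=3m$, we obtain

$$R_T=\frac12\sum_{t\le mn}q_t(2)>\frac{mn}6=\frac u{36\eta}.$$

The assumptions give $u\ge120$ and $\eta^2T\le u/300^2$. Therefore, the right-hand side of (3) is at most

$$\frac{\ln4}\eta+4\sqrt{Tu}+\eta T\le\frac u\eta\left(\frac1{80}+\frac4{300}+\frac1{300^2}\right)<\frac u{36\eta}.\qquad∎$$

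## D Pessimistic Algorithm with Unknown Policy

We also use Chernoff's lower-tail bound (Mitzenmacher and Upfal, 2005, Theorem 4.5): the average of $t$ independent Bernoulli variables with mean $\mu>0$ falls below $\mu-s$, for $s\ge0$, with probability at most $e^{-ts^2/(2\mu)}$.

*Proof of Theorem 5.1.* Let $\Lambda:=\ln(NT/\delta)$ and $\epsilon:=\sqrt{\ln(2/\delta)/(2T)}$, so that $\epsilon\le\epsilon_t$ for all $t\le T$.

**Checking (1).** For each $t$ and $z$, each of the two inequalities

$$\mu-\min\{1,2\sqrt\mu\}\,\epsilon_t\le\widehat\mu_t\le\mu+\epsilon_t$$

fails with probability at most $e^{-2t\epsilon_t^2}=\delta/(NT)$. This follows from the Hoeffding and Chernoff bounds, and it is trivial if $\mu=0$. Thus, with probability at least $1-2\delta$, all of them hold. In that case, $d_t\le\mu+2\epsilon_t+\gamma$. Moreover, since $2\sqrt\mu\le\frac12+2\mu$,

$$d_t-\gamma\ge\mu+\max\{0,1-2\sqrt\mu\}\,\epsilon\ge(1-2\epsilon)\mu+\frac\epsilon2 .$$

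This is (1) with $\lambda=\eta+\epsilon$, $\kappa=2\epsilon$ and $b_t=2\epsilon_t+\gamma$.

**Proof of (4).** If $T=1$, then (4) follows from $R_T\le L$. Otherwise, we apply Lemma 3.1 with $\delta/2$ in place of $\delta$, so that its conclusion holds with probability at least $1-3\delta$. Using $\lambda\ge\epsilon$, $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$ and $2\Lambda\ge1$, its terms satisfy

$$\frac{\ln(2/\delta)}\lambda+\kappa T\le2\sqrt{2T\ln\frac2\delta},\qquad1+2\sum_t\epsilon_t\le2\sqrt{2T\Lambda},\qquad\sqrt{\frac T2\ln\frac{2N}\delta}\le\frac12\sqrt{2T\Lambda}.$$

Substituting these gives (4).

**From (4) to (5).** Let $s:=\sqrt{2\ln(1/\delta)}$. Since $\delta<1/3$, we have $s>1.4$ and $\ln(2/\delta)\le\frac53\ln(1/\delta)$. By the AM–GM inequality, $\frac52\sqrt{2\Lambda}\le\Lambda+\frac{25}8\le\Lambda+2.4s$. As $L\le\mathcal D$, it follows that

$$2L\sqrt{2\ln(2/\delta)}+\frac52\mathcal D\sqrt{2\Lambda}\le2.6\,Ls+\mathcal D(\Lambda+2.4s)\le Ls+\mathcal D(4s+\Lambda).$$

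Multiplying by $\sqrt T$ shows that (4) implies (5). ∎
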